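# The limits of operator averaging in primal–dual algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simões proposed to accelerate the Condat–Vũ primal–dual method by replacing its relaxation parameter with a primal operator $\Lambda$ and a dual operator $M$. We determine how far this can be taken, in finite dimensions and for constant $0\prec\Lambda,M\preceq I$. For a given coupling operator $L\neq0$, sufficiently small step sizes make the method converge on all convex problems with a primal–dual solution if and only if $L\Lambda^{-1}-M^{-1}L=cL$ for a scalar $c\le\|\Lambda\|^{-1}+\|M\|^{-1}-1$. Otherwise, whatever the step sizes, it diverges exponentially on a linear feasibility problem. This refutes two stated convergence guarantees. Convergence is restored if $M=\mu I$ and the regularizer is separable over the eigenspaces of $\Lambda$. In that case, with no smooth term, the best bound on $\tau\sigma\|L\Lambda^{1/2}\|^2$ that is valid for all $\Lambda$ is $4/(4-\mu)$ for $\mu\le2-\sqrt2$ and $\mu(2-\mu)^2$ for larger $\mu$, where $\tau,\sigma$ are the step sizes. The second bound is shown to be optimal by constructing periodic orbits on polytopes.

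## I. Introduction

Inverse problems with several regularizers or constraints often take the form
$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)+g(x)+h(Lx),\tag{1}$$
where $f$ is convex with a $\beta$-Lipschitz gradient, $g\in\Gamma_0(\mathcal X)$, $h\in\Gamma_0(\mathcal Y)$, and $L:\mathcal X\to\mathcal Y$ is linear and nonzero. Splitting methods for (1) usually end each iteration with a relaxation step. Simões [1] replaces the scalar in that step by an *operator average*, which can carry second-order information without making the proximal operators harder to evaluate. We ask which operator averages preserve convergence.

### A. Notation

The spaces $\mathcal X,\mathcal Y$ are Euclidean. We write $\Gamma_0$ for the proper lower-semicontinuous convex functions, $h^*$ for the conjugate of $h$, $\delta_C$ for the indicator of a set $C$, and $\preceq$ for the Loewner order on symmetric operators. We set $\|x\|_A^2=\langle Ax,x\rangle$. For any sequence, $\Delta x^k=x^{k+1}-x^k$. The index $k$ is omitted from relations that hold for all $k$.

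A *solution* is a pair $(x,y)$ with $-\nabla f(x)-L^Ty\in\partial g(x)$ and $Lx\in\partial h^*(y)$. All problems considered are assumed to have one.

### B. Background

Fix $\tau,\sigma>0$ and $0\prec\Lambda,M\preceq I$. We study the iteration
$$\begin{aligned}
q^k&=\operatorname{prox}_{\sigma h^*}(y^k+\sigma Lx^k),\\
p^k&=\operatorname{prox}_{\tau g}\big(x^k-\tau\nabla f(x^k)-\tau L^T(2q^k-y^k)\big),\\
x^{k+1}&=x^k+\Lambda(p^k-x^k),\qquad y^{k+1}=y^k+M(q^k-y^k).
\end{aligned}\tag{2}$$
Its fixed points are the solutions. We say that it *converges* if $z^k=(x^k,y^k)$ tends to a solution for every $z^0$.

Iteration (2) is Algorithm 2 of [1] with constant parameters, scalar step sizes, and no errors. For $L=M=I$ it is equivalent to the plug-and-play method, Algorithm 3 of [1].

The corollaries in Sections III-B and IV-B of [1] assert convergence for arbitrary such averages under a step-size condition. Their proof applies a forward–backward theorem in the metric
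$$\begin{pmatrix}\tau^{-1}I&L^T\\L&\sigma^{-1}I\end{pmatrix}.$$
That theorem requires $\operatorname{diag}(\Lambda,M)$ to commute with the metric. This means $L\Lambda=ML$, which the corollaries do not assume.

### C. Contributions and outline

We show that the missing hypothesis cannot be dropped, and we find exactly how much it can be weakened when small step sizes are allowed (Theorem 1). For separable regularizers and a scalar dual average, we prove convergence under an explicit step-size bound (Theorem 2) and construct examples showing that its constant is optimal (Theorem 3). For the plug-and-play method with the $\ell_1$ norm and $\Lambda\prec I$, only diagonal averages work for every $h$ (Corollary 1).

Section II discusses related work, Section III states the theorems, and Section IV applies them to the plug-and-play method. Proofs are in the Appendix.

## II. Related work

With one common scalar average, (2) is the method of Chambolle and Pock [2], Condat [3], and Vũ [4]. For $f=0$ and $\Lambda=M=I$, the classical condition $\tau\sigma\|L\|^2<1$ has been enlarged to the sharp bound $4/3$ [5], [6]; other extrapolation parameters are treated in [6], [7]. The bilinear example in Theorem 3(a) adapts the one in [6]. A scalar relaxation of the primal variable alone is studied in [8] for weakly convex–strongly concave problems.

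Matrix averages, or separate primal and dual parameters, can be used after a correction term is added to the iteration; see Chang et al. [9], and the block-diagonal metric of [10]. Those results do not cover (2). Separability is a standard hypothesis for randomized block updates [11], [12]. We know of no earlier characterization of the averages admissible in (2). Nilsson et al. [13] found parameters for which Douglas–Rachford splitting converges on convex problems but not on all monotone inclusions. Remark 2 gives a similar separation.

Our Lyapunov functions were found using Zames–Falb multipliers [14], [15], although the proofs do not need that theory. The use of cyclic shifts to turn summed inequalities into a high-dimensional counterexample follows [16]. Cycles supported on their own convex hull appear in [17], and pairs of lines are used against another primal–dual method in [18].

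## III. Admissible operator averages

### A. General convex problems

**Theorem 1.** *Let $L\ne0$ and $0\prec\Lambda,M\preceq I$. The following are equivalent.*

1. *For some $\tau,\sigma>0$, all sequences generated by (2) are bounded whenever $f=0$, $g=\delta_{\mathbb Ru}$, and $h=\delta_{v^\perp}$, with $u,v\ne0$.*
2. *There is $c\in\mathbb R$ such that*
$$L\Lambda^{-1}-M^{-1}L=cL,\qquad c\le\|\Lambda\|^{-1}+\|M\|^{-1}-1.\tag{3}$$
3. *There is $\varepsilon>0$ such that (2) converges for all $f,g,h$ whenever $\tau\sigma\le\varepsilon$ and $\tau\beta\le\varepsilon$.*

*If (3) fails, then for every $\tau,\sigma>0$ there is a problem as in item 1 on which $\|z^k\|$ grows exponentially for almost every $z^0$.*

**Remark 1.** Commutation is the case $c=0$. Any two scalar averages satisfy (3). If $M$ is scalar and $L$ is injective, (3) forces $\Lambda$ to be scalar. The inequality matters when $L$ has a kernel: for $L=(1\;\;0)$, $M=1$, and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$, condition (3) reads $1/\lambda_1-1/\lambda_2\le1$.

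**Remark 2.** Sufficiency does not extend to monotone inclusions. On $\mathbb C\cong\mathbb R^2$, let $\tau=\sigma=1$, $L=\ell>0$, $\Lambda=1/w$, and $M=1/n$, with $w\ne n$. Take $f=0$ and replace $\partial g$ and $\partial h^*$ by multiplication by $i\alpha$, with $\alpha$ real. The eigenvalues $1+\zeta$ of the iteration satisfy
$$(w\zeta+i\alpha(1+w\zeta))(n\zeta+i\alpha(1+n\zeta))+\ell^2(1+2n\zeta)=0.$$
As $\alpha\to\ell$, one root is asymptotic to $(\alpha^2-\ell^2)/(\ell^2(n-w)+i\ell(n+w))$. It has positive real part on one side of $\ell$, however small $\ell$ is.

### B. Separable regularizers

Call $g$ *$\Lambda$-separable* if $g(x)=\sum_i g_i(x_i)$, where the $x_i$ are the components of $x$ in the eigenspaces of $\Lambda$. Define
$$\kappa(\mu)=\begin{cases}4/(4-\mu),&0<\mu\le2-\sqrt2,\\ \mu(2-\mu)^2,&2-\sqrt2\le\mu\le1.\end{cases}$$

**Theorem 2.** *Let $0\prec\Lambda\preceq I$, let $M=\mu I$ with $0<\mu\le1$, and let $g$ be $\Lambda$-separable. Then (2) converges in each of the following cases:*

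*(a) $f=0$ and $\tau\sigma\|L\Lambda^{1/2}\|^2<\kappa(\mu)$;*

*(b) $\mu=1$ and $\Lambda^{-1}\succ\tau\sigma L^TL+\frac{\tau\beta}{2}I$.*

For no $\mu$ can $\kappa(\mu)$ be increased.

**Theorem 3.** *Let $f=0$ and $M=\mu I$, with $0<\mu\le1$.*

*(a) If $\tau\sigma\|L\Lambda^{1/2}\|^2\ge4/(4-\mu)$, then (2) does not converge for $g=0$ and $h^*=0$.*

*(b) Let $\mu>2-\sqrt2$ and $s>\mu(2-\mu)^2$. There is a dimension $d$ with the following property. For every sufficiently small $\lambda>0$, some polytope $\Pi\subset\mathbb R^d$ meets the nonpositive orthant $\mathbb R^d_-$, and (2) has a nonconstant periodic orbit for*
$$L=I,\quad\Lambda=\lambda I,\quad\lambda\tau\sigma=s,\quad g=\delta_\Pi,\quad h=\delta_{\mathbb R^d_-}.$$

Thus, for $M=I$, the best constant valid for all $\Lambda$ is $1$, although it is $4/3$ for $\Lambda=I$.

## IV. Examples: the plug-and-play method

### A. Intersecting two lines

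In $\mathbb R^2$, take $L=M=I$ and
$$f=\tfrac12x_2^2,\quad g=\delta_{\{x_2=0\}},\quad h=\delta_{\{x_1=4x_2\}},\quad\Lambda=\tfrac14\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
With $\tau=\sigma=1/2$, the hypotheses of both corollaries of [1] hold.

Now let $\tau,\sigma$ be arbitrary and put $\gamma=\tau\sigma/17$. After one step, $\tau y=\eta\,(1,-4)$ for a scalar $\eta$, and
$$\Delta\begin{pmatrix}x_1\\x_2\\\eta\end{pmatrix}=\begin{pmatrix}-\gamma&4\gamma-\frac14&-\frac12\\-\frac\gamma2&2\gamma-\frac12&-\frac14\\\gamma&-4\gamma&0\end{pmatrix}\begin{pmatrix}x_1\\x_2\\\eta\end{pmatrix}.$$
The characteristic polynomial of this matrix is $\zeta^3+(\frac12-\gamma)\zeta^2-\frac\gamma8\zeta+\frac{3\gamma}{16}$. It has a negative coefficient, hence a root with positive real part. For all step sizes, therefore, $x^k$ is unbounded for almost every starting point.

### B. The $\ell_1$ norm

**Corollary 1.** *Let $L=M=I$, $f=0$, $g=\|\cdot\|_1$, and $0\prec\Lambda\prec I$. If $\Lambda$ is diagonal and $\tau\sigma\|\Lambda\|<1$, then (2) converges for every $h$. If $\Lambda$ is not diagonal, then for every $\tau,\sigma>0$ it fails to converge for some $h$ that is a linear function restricted to a hyperplane.*

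## V. Conclusions

Among constant averages, (3) is exactly what is needed for a guarantee on all convex problems. Separability offers another route, with optimal step-size constant $\kappa(\mu)$. In particular, a nondiagonal inverse Hessian is not a safe average for the plug-and-play method when $h$ is arbitrary. These are worst-case results, and they do not say that the particular experiments in [1] diverge. We have not determined the largest $\varepsilon$ in Theorem 1, and we have not treated averages that depend on the iterate.

## Appendix: Proofs

### Preliminary results

Replacing $(x,y)$ by $(x/\sqrt\tau,y/\sqrt\sigma)$ makes both step sizes equal to $1$. It replaces $L$ by $K=\sqrt{\tau\sigma}L$ and $\beta$ by $\tau\beta$. Put $W=\Lambda^{-1}$, $N=M^{-1}$, and $F^k=\nabla f(x^k)$. Then (2) is equivalent to
$$\begin{aligned}
p&=x+W\Delta x,& a&:=-W\Delta x-K^T(y+2N\Delta y)-F\in\partial g(p),\\
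q&=y+N\Delta y,& b&:=Kx-N\Delta y\in\partial h^*(q).
\end{aligned}\tag{4}$$

In convergence proofs, we translate an arbitrary solution to the origin and subtract affine functions from $f,g,h^*$. Then $f,g,g^*,h,h^*$ are nonnegative and vanish at $0$. The iteration map is Lipschitz, so $\Delta z^k,a^k,b^k,p^k,q^k$ are $O(\|z^k\|)$, with constants independent of the solution chosen.

**Lemma 1.** *Suppose there is $C$ such that every sequence generated by (2) satisfies $\Delta z^k\to0$ and $\|z^k-z^*\|\le C\|z^0-z^*\|$ for all $k$ and all solutions $z^*$. Then (2) converges.*

*Proof.* The sequence has a cluster point $z^*$, which is a fixed point by continuity. Apply the bound to the sequence restarted at iterates arbitrarily close to $z^*$. ∎

The next lemma shows that a summed form of monotonicity survives when points and subgradients are averaged at different rates.

**Lemma 2.** *Let $\phi\in\Gamma_0$ satisfy $\phi\ge\phi(0)=0$. Let $w,\nu\ge1$ and $C\ge w\nu\max(w,\nu)$. Suppose that $\tilde a^0=0$ and $a:=\tilde a+\nu\Delta\tilde a\in\partial\phi(x+w\Delta x)$. Then, for all $T$,*
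$$\sum_{k<T}\big(\langle\tilde a^k,x^k\rangle+C\langle\Delta\tilde a^k,\Delta x^k\rangle\big)\ge-C'\|x^0\|\max_{k<T}\|a^k\|,$$
*where $C'$ depends only on $w,\nu,C$.*

*Proof.* Let $R=\max_{k<T}\|a^k\|$. Add to $\phi^*$ the indicator of the ball of radius $R$, and replace $\phi$ by the conjugate of the result. The inclusions for $k<T$ are preserved, and now $0\le\phi\le R\|\cdot\|$.

The function $\Gamma(x,a)=\phi(x)+\phi^*(a)-\langle a,x\rangle$ is nonnegative and convex in each argument. It is finite at all points used below, since $\tilde a^k$ is a convex combination of $0,a^0,\dots,a^{k-1}$. With $p=x+w\Delta x$, we have $\Gamma(p,a)=0$, so
$$\Gamma(p,\tilde a)+\Gamma(x,a)=\Gamma(x,\tilde a)+w\nu\langle\Delta\tilde a,\Delta x\rangle.$$

Put $\lambda=1/w$ and $\lambda'=1/\nu$. Define $\theta,\alpha>0$ by $\theta+\alpha=\lambda+\lambda'-\lambda\lambda'$ and $\theta w\nu=C\alpha$. The bound on $C$ gives $\alpha\le\min(\lambda,\lambda')$. Hence $\theta\ge\lambda(1-\lambda')$ and $\theta\ge\lambda'(1-\lambda)$. For $\Gamma^k=\Gamma(x^k,\tilde a^k)$, convexity in each argument gives
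$$\Gamma^{k+1}\le(1-\theta-\alpha)\Gamma^k+\theta\big[\Gamma(p^k,\tilde a^k)+\Gamma(x^k,a^k)\big]=(1-\alpha)\Gamma^k+C\alpha\langle\Delta\tilde a^k,\Delta x^k\rangle.$$
Since $-\Gamma^k\le\langle\tilde a^k,x^k\rangle$, the $k$th summand in the statement is at least $\Delta\Gamma^k/\alpha$. Finally, $\Gamma^0\le R\|x^0\|$. ∎

### Proof of Theorem 1

Item 3 implies item 1. We show that failure of (3) gives exponential growth, and that (3) implies item 3. Let $w_0=\|\Lambda\|^{-1}$ and $n_0=\|M\|^{-1}$ be the smallest eigenvalues of $W$ and $N$.

**Necessity.** For $f=0$, $g=\delta_{\mathbb Ru}$, and $h^*=\delta_{\mathbb Rv}$, the iteration is linear. It suffices to find an eigenvalue of modulus greater than $1$.

Extend scalar products bilinearly to complex vectors. For small $\zeta\in\mathbb C$, try the sequence $(1+\zeta)^k(x,y)$ with
$$x=t_1(I+\zeta W)^{-1}u,\qquad y=t_2(I+\zeta N)^{-1}v.$$
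Then $p$ and $q$ are multiples of $u$ and $v$, so (4) reduces to $\langle a,u\rangle=\langle b,v\rangle=0$. This system in $(t_1,t_2)$ has determinant $\chi(\zeta)=\zeta^2A(\zeta)+B(\zeta)$, where
$$\begin{aligned}
A(\zeta)&=\langle u,W(I+\zeta W)^{-1}u\rangle\,\langle v,N(I+\zeta N)^{-1}v\rangle,\\
B(\zeta)&=\langle(I+2\zeta N)(I+\zeta N)^{-1}v,Ku\rangle\,\langle v,K(I+\zeta W)^{-1}u\rangle.
\end{aligned}$$
Each small zero of $\chi$ gives an eigenvalue $1+\zeta$. With $\theta=\langle v,Ku\rangle$, $r_1=\langle v,NKu\rangle$, and $r_2=\langle v,KWu\rangle$,
$$B(\zeta)=(\theta+r_1\zeta+O(\zeta^2))(\theta-r_2\zeta+O(\zeta^2)).$$

*Case 1: $KW-NK$ is not a multiple of $K$.* Some $u$ has $(KW-NK)u\notin\mathbb RKu$. Otherwise $KW-NK=SK$ for an operator $S$ on $\operatorname{ran}K$ that preserves every line, and such an operator is scalar. Hence we can choose $u,v$ with $\theta=0$ and $r_1\ne r_2$.

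The vectors $Ku$ and $K^Tv$ are not both zero. Perturb $v$ along $Ku$ if $Ku\ne0$, and otherwise perturb $u$ along $K^Tv$. This gives small $\theta\ne0$ of either sign. As the perturbation vanishes,
$$\chi(\theta\xi)/\theta^2\to(A(0)-r_1r_2)\xi^2+(r_1-r_2)\xi+1$$
locally uniformly in $\xi$. The limit is nonconstant and has no zero on the imaginary axis, so it has a zero $\xi_0$ with $\operatorname{Re}\xi_0\neq0$. By Hurwitz's theorem, $\chi$ has a zero $\theta(\xi_0+o(1))$. For one sign of $\theta$, its real part is positive.

*Case 2: $KW=(N+cI)K$ with $c>w_0+n_0-1$.* Let $Wu_0=w_0u_0$ with $u_0\ne0$. Then $NKu_0=(w_0-c)Ku_0$ and $w_0-c<0$, so $Ku_0=0$. Choose $v$ near an eigenvector of $N$ for $n_0$, so that $K^Tv\ne0$ and
$$\gamma_0:=w_0+\|Nv\|^2/\langle v,Nv\rangle<c+1.$$
Let $u=u_0+tK^Tv$ and $t\downarrow0$. Since $K(I+\zeta W)^{-1}=(I+\zeta(N+cI))^{-1}K$, both factors of $B$ are proportional to $t$. Also $r_2=r_1+c\theta$. Thus, uniformly in $t$,
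$$B(\zeta)=\theta^2(1-c\zeta+O(\zeta^2)),\qquad A(\zeta)=A(0)(1-\gamma_t\zeta+O(\zeta^2)),$$
where $\gamma_t\to\gamma_0$. Put $\omega=\theta/\sqrt{A(0)}$. The equation $\chi=0$ becomes $\zeta^2=-\omega^2(1+(\gamma_t-c)\zeta+O(\zeta^2))$. It has a root $\zeta=i\omega-\frac12(\gamma_t-c)\omega^2+O(\omega^3)$, and for small $t$,
$$|1+\zeta|^2=1+(1+c-\gamma_t)\omega^2+O(\omega^3)>1.$$

**Sufficiency.** Assume (3), and let $\|K\|\le\epsilon$ and $\tau\beta\le\epsilon$. Set
$$c_2=n_0-\tfrac12,\quad c_1=c-c_2,\quad B_1=W-(c_1+\tfrac12)I,\quad B_2=N-(c_2+\tfrac12)I.$$
Then $B_2=N-n_0I\succeq0$. The inequality in (3) says that $B_1\succeq0$. The equality gives $KB_1=(N+(n_0-1)I)K$, so
$$\|K\Delta x\|\le\epsilon\|B_1\Delta x\|.\tag{5}$$

For large constants $C_1,C_2$, define
$$[a,p]_i=\langle a,p\rangle+c_i\langle\Delta a,p\rangle+C_i\langle\Delta a,\Delta p\rangle.$$
We have $\langle a,p\rangle\ge0$ and $\langle\Delta a,p\rangle\le\Delta g^*(a)\le\langle\Delta a,p+\Delta p\rangle$, and likewise for $b,q,h$. Hence, if $C_i\ge|c_i|$,
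$$[a,p]_1+[b,q]_2\ge\Delta\big(c_1g^*(a)+c_2h(b)\big).\tag{6}$$
Using (4), we split $-[a,p]_1-[b,q]_2$ into three groups of terms. Write
$$\mathcal D=\|B_1\Delta x\|^2+\|B_2\Delta y\|^2+\|\Delta^2z\|^2,\qquad\mathcal S=\|z\|^2+\|\Delta z\|^2.$$
Implied constants may depend on $W,N,c,C_1,C_2$, but not on $\epsilon$.

*1) Uncoupled terms.* On an eigenspace of $W$ with eigenvalue $w$, expansion gives
$$\begin{aligned}
w^{-1}[W\Delta x,p]_1={}&\Delta\Big(\tfrac12\|x\|^2+c_1\langle x,\Delta x\rangle+\tfrac12(C_1+c_1(w-1))\|\Delta x\|^2\Big)\\
&+(w-c_1-\tfrac12)\|\Delta x\|^2+\big(C_1(w-\tfrac12)-\tfrac12c_1(w-1)\big)\|\Delta^2x\|^2.
\end{aligned}$$
The analogous identity holds for $[N\Delta y,q]_2$. For large $C_1,C_2$, the two terms together are therefore at least $\Delta Q_1+2\alpha\mathcal D$, where $\alpha>0$ and $Q_1$ is a quadratic form in $(z,\Delta z)$ satisfying
$$Q_1\ge2\alpha\mathcal S+|c_1|\,\|W\|\,\|x\|\,\|\Delta x\|.\tag{7}$$

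*2) Coupling terms.* These are $[K^T(y+2N\Delta y),p]_1-[Kx,q]_2$. Project $Kx$ and $y$ onto an eigenspace of $N$ with eigenvalue $n$, and represent $\langle\Delta^iKx,\Delta^jy\rangle$ by the monomial $\xi^i\eta^j$. Applying $\Delta$ corresponds to multiplying by $\xi+\eta+\xi\eta$. By (3), the coupling terms are represented by
$$(1+2n\eta)(1+(n+c)\xi)(1+c_1\eta+C_1\xi\eta)-(1+n\eta)(1+c_2\xi+C_2\xi\eta).$$
This polynomial has no constant or $\xi^2$ term, and its linear part is $(n+c_1)(\xi+\eta)$. Subtracting multiples of $\xi+\eta+\xi\eta$, we make the reductions
$$\xi+\eta\to-\xi\eta,\qquad\eta^2\to-\xi\eta-\xi\eta^2,\qquad\xi^2\eta\to-\xi\eta^2-\xi^2\eta^2.$$
The quotient involves only $1,\eta,\xi\eta$. The remainder involves only $\xi\eta,\xi\eta^2,\xi^2\eta^2$. Its $\xi\eta$ coefficient is $C_1-C_2+\gamma(n)$, where $\gamma(n)$ does not depend on $C_1,C_2$.

Choose $C_2=C_1+\gamma(n_0)$. The $\xi\eta$ term then vanishes on $\ker B_2$. By (5), the coupling terms equal $\Delta Q_2+O(\epsilon)\mathcal D$, with $Q_2=O(\epsilon)\mathcal S$.

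*3) Gradient term.* Expansion gives
$$\begin{aligned}
[F,p]_1={}&c_1\Delta\langle F,x\rangle+\tfrac12\langle F,\Delta x\rangle+\langle F,x+B_1\Delta x\rangle\\
&+\big\langle\Delta F,(C_1+c_1^2-\tfrac12c_1)\Delta x+c_1B_1\Delta x+C_1W\Delta^2x\big\rangle.
\end{aligned}$$
Convexity gives $\langle F,\Delta x\rangle\ge\Delta f(x)-\langle\Delta F,\Delta x\rangle$. Cocoercivity gives $\langle F,x\rangle\ge\|F\|^2/\epsilon$ and $\langle\Delta F,\Delta x\rangle\ge\|\Delta F\|^2/\epsilon$. For $C_1\ge2$, Young's inequality yields
$$[F,p]_1\ge\Delta Q_3-O(\epsilon)\mathcal D,\qquad Q_3=c_1\langle F,x\rangle+\tfrac12f(x)=O(\epsilon)\mathcal S.$$

Now fix $C_1,C_2$, take $\epsilon$ small, and put $E=Q_1+Q_2+Q_3+c_1g^*(a)+c_2h(b)$. By (6), $\Delta E\le-\alpha\mathcal D$. We have $c_2>0$, $0\le h(b)\le\langle b,q\rangle$, and
$$0\le g^*(a)\le\langle a,p\rangle\le\|W\|\,\|x\|\,\|\Delta x\|+O(\epsilon)\mathcal S.$$
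Hence (7) gives $\alpha\|z\|^2\le E\le O(\|z\|^2)$. It follows that $\|z^k\|=O(\|z^0\|)$ and $\Delta^2z^k\to0$. For every fixed $l$, we then have $l\Delta z^k=z^{k+l}-z^k+o(1)$, so $\Delta z^k\to0$. Lemma 1 applies. ∎

### Proof of Theorem 2

Let $n=1/\mu$ and $R_T=\max_{k\le T}\|z^k\|$. Choose $\nu_1+\nu_2=2n$ with $1\le\nu_2\le n$, and put $P=\nu_1\nu_2$. Define
$$\tilde a^0=0,\qquad\tilde a+\nu_1\Delta\tilde a=a,\qquad\tilde q=y+\nu_2\Delta y.$$
For a large $C$, write $\{a,x\}=\langle a,x\rangle+C\langle\Delta a,\Delta x\rangle$.

Apply Lemma 2 to each $g_i$ with $\nu=\nu_1$. Apply it also to $h^*$ with $w=n$ and $\nu=1$; after discarding an initial term of size $O(\|z^0\|^2)$, this bounds the sums of $\{b^k,y^{k+1}\}$ from below. Monotonicity gives $\{b,q\}\ge0$, and $\tilde q^k$ is a fixed convex combination of $y^{k+1}$ and $q^k$. Therefore
$$\sum_{k<T}\big(\{\tilde a^k,x^k\}+\{b^k,\tilde q^k\}\big)\ge-O(\|z^0\|R_T).\tag{8}$$

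(a) Put $e=Wx+\nu_1(\tilde a+K^Ty)$. From (4),
$$\Delta e=-\tilde a-K^T\tilde q,\qquad x=\Lambda(e+\nu_1\Delta e+PK^T\Delta y).\tag{9}$$
Consequently,
$$\begin{aligned}
-\langle\tilde a,x\rangle-\langle b,\tilde q\rangle&=\langle\Delta e,x\rangle+n\langle\Delta y,\tilde q\rangle=\tfrac12\Delta\big(\|e\|_\Lambda^2+n\|y\|^2\big)+\mathcal Q,\\
\mathcal Q&=(\nu_1-\tfrac12)\|\Delta e\|_\Lambda^2+P\langle K\Lambda\Delta e,\Delta y\rangle+n(\nu_2-\tfrac12)\|\Delta y\|^2.
\end{aligned}$$
The form $\mathcal Q$ is positive definite when
$$\|K\Lambda^{1/2}\|^2<n(4P-4n+1)/P^2.$$
If $n\ge1+1/\sqrt2$, take $\nu_{1,2}=n\pm\sqrt{(n-1)^2-1/2}$. Then $P=2n-\frac12$, and the right side is $4n/(4n-1)$. Otherwise take $\nu_1=\nu_2=n$, which gives $(2n-1)^2/n^3$. In both cases the right side is $\kappa(\mu)$.

The identity above uses only linear relations, so it also holds for the differenced sequences. Add $C$ times that version, sum, and use (8):
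$$\|(e^T,y^T,\Delta e^T,\Delta y^T)\|^2+\sum_{k<T}\|(\Delta e^k,\Delta y^k)\|^2=O(\|z^0\|R_T).$$
Here the superscript $T$ is the iteration index. By (9), $\|z^T\|^2=O(\|z^0\|R_T)$ for all $T$, so $R_T=O(\|z^0\|)$. The sum is then bounded, and (9) gives $\Delta z^k\to0$. Lemma 1 applies.

(b) Here $\nu_1=\nu_2=1$ and $\tilde a^{k+1}=a^k$. With $V=\begin{pmatrix}W&K^T\\K&I\end{pmatrix}$, equation (4) gives
$$-\langle a^k,x^{k+1}\rangle-\langle b^k,y^{k+1}\rangle=\tfrac12\Delta\|z^k\|_V^2+\tfrac12\|\Delta z^k\|_V^2+\langle F^k,x^{k+1}\rangle.$$
By cocoercivity, the last term is at least $-\frac{\tau\beta}4\|\Delta x^k\|^2$. Both statements also hold for the differenced sequences. The hypothesis says that $V\succ\operatorname{diag}(\frac{\tau\beta}2I,0)$. Shifting the index in the first sum of (8), we conclude as in (a). ∎

### Proof of Theorem 3

Let $n=1/\mu$.

(a) Let $K\Lambda K^Ty=sy$, with $y\ne0$ and $s=\|K\Lambda^{1/2}\|^2$. The polynomial $n\zeta^2+s(1+2n\zeta)$ is nonpositive at $-2$, so it has a root $\zeta\le-2$. With $x=-\zeta^{-1}(1+2n\zeta)\Lambda K^Ty$, the sequence $(1+\zeta)^k(x,y)$ satisfies (4) with $a=b=0$. It does not converge.

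(b) Rescaling $y$ in (2), we may take $\sigma=1$ and $\tau=s/\lambda$. In this proof, subscripts index scalar sequences.

*1) Reduction to scalar sequences.* Call a pair $(y,b)$ of real $2m$-periodic sequences *admissible* if $q=y+n\Delta y$ satisfies $b_k\le0\le q_k$ and $b_kq_k=0$ for all $k$. Define
$$x=b+n\Delta y,\quad v=\Delta x,\quad\bar y=y+2n\Delta y,\quad a=-v-s\bar y,\quad\Phi(j)=\sum_ka_k(v_k-v_{k+j}),$$
where the sum is over a period. It suffices to find two admissible pairs with
$$\Phi_1(j)+\Phi_2(j)>0\qquad(1\le|j|\le m).\tag{10}$$

To see this, let $\mathbf x^k\in\mathbb R^{4m}$ list $x_{k+1},\dots,x_{k+2m}$ for both pairs. Define $\mathbf y^k,\mathbf q^k,\mathbf a^k,\mathbf b^k$ similarly, and put $\mathbf p^k=\mathbf x^k+\Delta\mathbf x^k/\lambda$. For small $\lambda$ and $1\le|j|\le m$,
$$\langle\mathbf a^k,\mathbf p^k-\mathbf p^{k+j}\rangle=\lambda^{-1}(\Phi_1+\Phi_2)(j)+\langle\mathbf a^0,\mathbf x^0-\mathbf x^j\rangle>0.$$
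Thus $\mathbf p^k$ is the projection of $\mathbf p^k+\mathbf a^k/\lambda=\mathbf x^k-\tau(2\mathbf q^k-\mathbf y^k)$ onto $\Pi=\operatorname{conv}\{\mathbf p^j\}_j$. Admissibility says that $\mathbf q^k$ is the projection of $\mathbf y^k+\mathbf x^k$ onto $\mathbb R^{4m}_+$.

We have obtained a periodic orbit of (2), which is nonconstant by (10). The mean of $\mathbf p^k$ equals the mean of $\mathbf b^k$, so it lies in $\Pi\cap\mathbb R^{4m}_-$. Together with the zero dual vector, it is a solution.

Write $D_v(j)=\frac12\sum_k(v_k-v_{k+j})^2$, summing over $\mathbb Z$ for nonperiodic sequences. Put
$$\mathcal TD(j)=2nD(j)+(2n-1)\big(D(1)-D(j+1)\big).$$
Substituting $v=\Delta b+n\Delta^2y$ and summing by parts gives
$$\Phi(j)=-D_v(j)+sn\,\mathcal TD_{\Delta y}(j)+s\sum_k\bar y_k(\Delta b_{k+j}-\Delta b_k).\tag{11}$$

*2) An extremal profile.* We describe a dual variable that rests on its constraint and then leaves it. Set
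$$J=3n-n^2-1,\quad\rho=-\frac{n(n-1)}J,\quad\psi=\frac{n^2}J,\quad\gamma=\frac{2n-1}n.$$
Since $1\le n<1+1/\sqrt2$, we have $-1<\rho\le0$; we use the convention $0^0=1$. The hypothesis on $s$ says that $sn>\gamma^2$. Substitution verifies that $\gamma\psi=n(1-\rho)$ and
$$\psi(\psi-1-\rho)=-\rho\big(2n-(2n-1)\rho\big)=n^2(n-1)(3n-1)/J^2.\tag{12}$$

For $0<r\le1$ and real $t$, let $w^{r,t}_k=r^{-k-1}$ for $k<0$ and $w^{r,t}_k=t\rho^k$ for $k\ge0$. For $j\ge0$, geometric summation gives
$$D_{w^{r,t}}(j)=\frac{1-r^j}{1-r^2}+t^2\frac{1-\rho^j}{1-\rho^2}-t\sum_{l=0}^{j-1}r^{j-1-l}\rho^l,$$
where the first term is read as $j/2$ when $r=1$. In particular,
$$D_{w^{1,t}}(j)=\frac j2+\frac{t(t-1-\rho)}{1-\rho^2}(1-\rho^j),$$
and $D_{w^{r,\psi}}(j)\le D_{w^{1,\psi}}(j)+O(1-r)j$ uniformly in $j$.

Let $\hat d=1-w^{1,1}$, so that $\hat d_k=0$ for $k\le0$ and $0\le\hat d_k\le2$. By (12), for $j\ge1$,
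$$\mathcal TD_{\hat d}(j)=D_{w^{1,\psi}}(j)\ge j/2,\qquad\mathcal TD_{\hat d}(-j)-\mathcal TD_{\hat d}(j)=(2n-1)(1-\rho^j)\ge0.$$
Since $sn>\gamma^2$, we can fix $r<1$ and $\alpha>0$ such that $\hat v=\gamma w^{r,\psi}$ satisfies
$$sn\,\mathcal TD_{\hat d}(j)-D_{\hat v}(j)\ge\alpha|j|\qquad(j\in\mathbb Z).\tag{13}$$
From now on, implied constants may depend on $n,s,r$, but not on $m$ or $j$.

*3) Making the profile periodic.* Put $G_k=\sum_{i<k}\hat d_i$. Let $Y_k=G_k(1-k/m)^2$ for $-m\le k\le m$, and extend $Y$ periodically. For $\nu\ge0$, the sequence $Y+\nu\Delta Y$ vanishes on $[-m,0)$. On $[0,m)$, with $t=1-k/m$,
$$Y_k+\nu\Delta Y_k\ge G_k(t^2-2\nu t/m)\ge-2\nu^2/m.\tag{14}$$
Let $U$ be the periodic solution of $U+n\Delta U=1_{[0,m)}$. Each $U_k$ is a weighted average of zeros and ones, so $0\le U\le1$. Set $y=Y+(2n^2/m)U$. By (14), $q\ge0$, and $q=0$ on $[-m,0)$.

Let $u_k=\gamma r^{-k-1}-\bar u$ on $[-m,0)$ and $u_k=0$ on $[0,m)$, where $\bar u=O(1/m)$ makes the sum zero. Put $b_k=\sum_{-m\le i<k}u_i$. As $u$ increases on $[-m,0)$, we have $b\le0$; also $b=0$ on $[0,m)$. Thus $(y,b)$ is admissible.

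On $[-m,m)$, the product rule gives $\Delta^2y=\Delta\hat d+O(1/m)$. Since $\gamma\psi=n(1-\rho)$, it follows that $v=\hat v+O(1/m)$. Both $\Delta\hat d$ and $\hat v$ decay geometrically in both directions. Hence, at lags of size at most $m$, the periodic autocorrelations of $\Delta^2y$ and $\Delta v$ differ by $O(1/m)$ from the autocorrelations of $\Delta\hat d$ and $\Delta\hat v$. The identity
$$D_w(j)=\tfrac12\sum_{|i|<|j|}(|j|-|i|)\sum_k\Delta w_k\Delta w_{k+i}$$
then gives, for $|j|\le m+1$,
$$D_{\Delta y}(j)=D_{\hat d}(j)+O(j^2/m),\qquad D_v(j)=D_{\hat v}(j)+O(j^2/m).$$

Consider the last sum in (11). Since $\sum|u_k|=O(1)$, replacing $\bar y$ by $\bar Y=Y+2n\Delta Y$ costs $O(1/m)$. We have $\sum\bar Y_ku_k=0$. In $\sum\bar Y_ku_{k+j}$, the geometric part of $u$ contributes at least $-O(1/m)$, by (14). The constant part multiplies at most $|j|$ nonzero values of $\bar Y$. Each is $O(|j|)$, because $\bar Y$ has bounded increments and vanishes on $[-m,0)$. That part therefore contributes $O(j^2/m)$.

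By (11) and (13), there is $C_0>0$ such that
$$\Phi_1(j)\ge\alpha|j|-C_0j^2/m\qquad(1\le|j|\le m).\tag{15}$$

*4) Compensating at large lags.* For the second pair, take $b=0$ and let $y$ be a sinusoid of frequency $\omega=\pi/m$, plus a constant that makes $q\ge0$. Choose its amplitude so that
$$D(j):=D_{\Delta y}(j)=C_0m(1-\cos j\omega).$$
Then $D(j)\ge2C_0j^2/m$ for $|j|\le m$, and $D_v\le n^2\omega^2D$. Moreover,
$$\mathcal TD(j)-D(j)=(2n-1)C_0m\big[(1-\cos\omega)(1-\cos j\omega)-\sin\omega\sin j\omega\big]\ge-O(|j|/m).$$
For large $m$, we have $sn-n^2\omega^2\ge\frac12$, so (11) gives $\Phi_2(j)\ge C_0j^2/m-O(|j|/m)$. Adding (15) proves (10) for large $m$. ∎

### Proof of Corollary 1

The diagonal case follows from Theorem 2. Otherwise, $W_{li}\ne0$ for some $l\ne i$. Apply Case 1 in the proof of Theorem 1 to the coordinate vectors $(u,v)=(e_i,e_l)$. Only $v$ is perturbed there. We obtain an open set of unit vectors $v$, with $v_i\ne0$, for which the linear iteration associated with $(e_i,v)$ has spectral radius greater than $1$.

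Let $h(x)=-x_i+\delta_{e_i+v^\perp}(x)$. The unique solution is $(e_i,-e_i)$, and near it (2) is a translate of that linear iteration. All iterates after the initial point lie in the affine space
$$\mathcal A=\mathcal X\times(-e_i+\mathbb Rv).$$
On $\mathcal A$ the map has finitely many affine pieces. In each piece, the linear part of soft thresholding is a coordinate projection $P$. Eliminating the dual variable shows that the piece is singular only if $W-I+P-\tau\sigma Pvv^T$ is singular. Since $W\succ I$, this means
$$\tau\sigma\langle v,(W-I+P)^{-1}Pv\rangle=\|v\|^2.$$
This equation is not an identity in $v$. If $P\ne I$, it fails on $\ker P$. If $P=I$, an identity would force $\Lambda$ to be scalar. We may therefore choose $v$ so that every piece is invertible. Preimages of null subsets of $\mathcal A$ are then null.

A convergent orbit tends to the solution, so it eventually lies in the stable subspace of the local linear iteration. Within $\mathcal A$, this is a proper affine subspace. Hence almost every orbit starting in $\mathcal A$ fails to converge. ∎

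## References

[1] M. Simões, "Algorithms based on operator-averaged operators," arXiv:2112.03790, 2021.

[2] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

[3] L. Condat, "A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, 2013.

[4] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, 2013.

[5] Y. Li and M. Yan, "On the improved conditions for some primal-dual algorithms," arXiv:2201.00139, 2022.

[6] S. Banert, M. Upadhyaya, and P. Giselsson, "The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$," arXiv:2309.03998, 2023.

[7] M. Upadhyaya, "The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$," arXiv:2604.06423, 2026.

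[8] "On the Chambolle–Pock method for weakly convex-strongly concave problems," arXiv:2612.33527, 2026.

[9] X. Chang, J. Yang, J. Bai, and J. Cao, "A primal-dual splitting algorithm with convex combination and larger step sizes for composite monotone inclusion problems," arXiv:2510.00437, 2025.

[10] P. Latafat, N. M. Freris, and P. Patrinos, "A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization," *IEEE Trans. Automat. Contr.*, vol. 64, 2019.

[11] O. Fercoq and P. Bianchi, "A coordinate-descent primal-dual algorithm with large step size and possibly nonseparable functions," *SIAM J. Optim.*, vol. 29, 2019.

[12] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, vol. 28, 2018.

[13] M. Nilsson, A. Åkerman, and P. Giselsson, "Extending Douglas–Rachford splitting for convex optimization," arXiv:2511.19637, 2025.

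[14] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[16] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," preprint, 2022.

[17] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[18] S. Dai and M. Yan, "Unified ergodic primal-dual gap rates with unhalved primal stepsizes," arXiv:2606.21482, 2026.
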